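# On the Losses for Which Gradient Descent Improves a Policy from Noisy Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric losses make preference optimization tolerant to label noise. Their known policy improvement guarantee concerns a global minimizer of a nonconvex risk, whereas training runs gradient descent from the reference policy. We ask for which losses training itself succeeds, and give a complete answer for tabular policies, strictly ordered true rewards, and Lipschitz losses with a unimodal slope $\psi$. Gradient descent improves the policy on every problem if and only if the loss is symmetric and $\psi$ is not doubling, that is, $\inf_x\psi(2x)/\psi(x)=0$. The ramp loss passes this test although it has a spurious local minimum for every wrong ordering: training stops after polynomially many steps near the vector of true ranks, even with instance-dependent noise and stochastic gradients. The arctangent loss, which is bounded, smooth and symmetric, can leave the policy worse than the reference at every step on clean Bradley–Terry data. The main tool is a polytope that confines the trajectory and whose well-separated points are all correctly ordered.

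## 1 Introduction

Learning a policy from pairwise preferences is a standard step in language model alignment. One fits a reward, explicitly or implicitly, by applying a loss to reward differences, and tilts a reference policy toward that reward [1, 2]. Since annotations are unreliable, the choice of loss matters.

Nishimori et al. [3] proposed Symmetric Preference Optimization (SymPO), which uses a *symmetric loss*, one for which $\ell(z)+\ell(-z)$ is constant. They showed that a reward that orders the actions correctly yields policy improvement, and applied this to minimizers of the risk.

However, training need not find a minimizer. For the ramp loss, every reward whose values are more than $1$ apart is a local minimum, whatever its ordering. Yet this loss is the most accurate one in the reward modeling experiment of [3], while the unhinged loss, which is symmetric and convex, does much worse.

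In this paper, we ask: *for which losses does gradient descent, started at the reference policy, improve the policy?* We first show that the trajectory of a symmetric loss stays in an explicit polytope (Sec. 3.2). From this we obtain a characterization by two conditions: symmetry, and a sufficiently sharp drop of the slope at some scale (Sec. 4). Losses that meet both sort the actions (Secs. 4.1 and 4.2). Every other loss fails on some problem (Sec. 4.3).

**Related Work.** Guarantees for symmetric preference losses have concerned minimizers [3, 4, 5]. Lanctot et al. [4] train ratings by gradient descent on the sigmoid loss and note that this comes without a guarantee. Jarman et al. [6] analyze a Kaczmarz iteration for ranking. With noisy labels, they bound its expected time to visit the correct ordering by $n^{O(n^2)}$, and it need not stay there.

The closest mathematical work is on labeled chip-firing [7, 8]. Ramp updates on a lattice, with correct labels and one pair at a time, are essentially the interval-firing process of Galashin et al. [8], who proved it confluent by trapping it in permutohedra. We owe the idea of a trapping polytope to them. Their permutohedra are invariant under relabeling the actions. Our polytope depends on the true order, which lets us treat noise and smooth losses without confluence. App. A discusses further work.

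**Contributions.** 1) We give a necessary and sufficient condition on the loss for gradient descent to improve the policy. In particular, symmetry is necessary but not sufficient. 2) We prove that ramp training avoids all of its spurious local minima, and identify its output. 3) We obtain policy improvement in polynomial time from finite samples under instance-dependent noise. For tabular policies with strictly ordered rewards, this addresses both limitations listed in [3].

## 2 Preliminaries

Sec. 2.1 recalls how a reward determines a policy. Sec. 2.2 specifies the losses and the training procedure.

### 2.1 Reward Modeling and Policy Optimization

The actions are $[n]=\{1,\dots,n\}$ with $n\ge2$. Given a reference policy $\pi_{\rm ref}$ and $\beta>0$, a reward $r\in\mathbb R^n$ determines the KL-regularized optimal policy
$$\pi_r(a)\propto\pi_{\rm ref}(a)\,e^{r(a)/\beta}.$$
Let $J(\pi)=\mathbb E_{a\sim\pi}[r_{\rm true}(a)]$. A policy *improves* if $J(\pi)>J(\pi_{\rm ref})$. A reward is *rank-preserving* if $r_{\rm true}(a)>r_{\rm true}(b)$ implies $r(a)>r(b)$.

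If $\pi_{\rm ref}$ has full support and $r_{\rm true}$ is not constant, rank preservation implies improvement [3, Theorem 1]. Indeed, $J(\pi_r)-J(\pi_{\rm ref})$ is a positive multiple of
$$\sum_{a<b}\pi_{\rm ref}(a)\pi_{\rm ref}(b)\big(r_{\rm true}(a)-r_{\rm true}(b)\big)\big(e^{r(a)/\beta}-e^{r(b)/\beta}\big).$$

### 2.2 Losses and Gradient Descent

Throughout, a *loss* is a nonincreasing, $1$-Lipschitz function $\ell:\mathbb R\to\mathbb R$ that is concave to the left of some point of $[-\infty,\infty]$ and convex to its right. Its *slope* is $\psi=-\ell'$; at a kink we take the smaller of the two one-sided values. We require $\psi(0)>0$.

Thus $\psi$ is unimodal, takes values in $[0,1]$, and is bounded away from zero near the origin. If $\ell$ is symmetric, then $\psi$ is even, and hence nonincreasing on $[0,\infty)$. Table 1 lists examples.

Let $P_{ab}$ be the probability that a sample compares $a$ with $b$ and its noisy label prefers $a$. Up to a constant, the risk is $\sum_{a\ne b}P_{ab}\,\ell(r(a)-r(b))$. Gradient descent with step size $\eta>0$ is
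$$r_{t+1}=r_t+\eta\,G(r_t),\qquad G(r)=\sum_{a\ne b}P_{ab}\,\psi\big(r(a)-r(b)\big)(e_a-e_b),\tag{1}$$
where $e_a$ is a standard basis vector. Unless stated otherwise $r_0=0$, so that $\pi_t:=\pi_{r_t}$ starts at $\pi_{\rm ref}$. Gradient descent on the softmax logits of the offline objective (DPO or SymPO), with step size $\eta/\beta^2$, produces the same policies.

## 3 Noisy Preferences and the Trajectory of a Symmetric Loss

In this section, we state the noise model (Sec. 3.1) and introduce the polytope behind our positive results (Sec. 3.2).

### 3.1 Noise Model

A *problem* is a tuple $(n,r_{\rm true},\pi_{\rm ref},\beta,P)$ satisfying two assumptions.

**Assumption 1 (Strict order and full support).** $r_{\rm true}(1)>\dots>r_{\rm true}(n)$, and $\pi_{\rm ref}(a)>0$ for all $a$.

**Assumption 2 (Noisy majorities are correct).** $w_{ab}:=P_{ab}-P_{ba}>0$ for all $a<b$.

We write $w=\min_{a<b}w_{ab}$. Under Assumption 1, a reward is rank-preserving exactly when its coordinates are strictly decreasing.

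Assumption 2 allows instance-dependent noise. Suppose, as in [3], that each pair has probability $p_{ab}>0$ and that clean labels satisfy $p(a\succ b)>1/2$ for $a<b$. If the labels of this pair are flipped at any rate $\varepsilon_{ab}<1/2$, then
$$w_{ab}=p_{ab}(1-2\varepsilon_{ab})\big(2p(a\succ b)-1\big)>0.$$
The asymmetric noise of [3] has this form when pairs are presented in uniformly random order.

For a symmetric loss, (1) simplifies to
$$G(r)=\sum_{a<b}w_{ab}\,\psi\big(r(a)-r(b)\big)(e_a-e_b),\qquad\sum_{a<b}w_{ab}\le1.\tag{2}$$
Every pair pushes in the correct direction. The danger is that other pairs carry a wrongly ordered pair so far apart that its own gradient becomes negligible.

### 3.2 A Polytope That Confines the Trajectory

For $u\in\mathbb R^n$ and $S\subseteq[n]$, write
$$u(S)=\sum_{a\in S}u(a),\qquad {\rm cut}(S)=\#\{(a,b):a\in S,\ b\notin S,\ a<b\}.$$
For $N>0$, define
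$$Z(N)=\Big\{u:\ u([n])=0,\ \ u(S)\le\tfrac N2\,{\rm cut}(S)\text{ for all }S\subseteq[n]\Big\}.$$
This polytope contains $0$ and increases with $N$. We also write
$${\rm gap}(u)=\min_{a\ne b}|u(a)-u(b)|,\qquad q_k=\frac{k(n-k)}2,\qquad v(a)=\frac{n+1}2-a=q_a-q_{a-1}.$$
Thus $v$ is the centered vector of true ranks.

**Lemma 1 (Confinement).** Let $\ell$ be symmetric, $u\in Z(N)$, $r\in\mathbb R^n$ and $y\ge0$. If $N\ge y+2\|r-u\|_\infty+2\eta$, then
$$u+\eta\,G(r)\in Z\big(N+2\eta\psi(y)\big).$$

**Lemma 2 (Well-separated points are sorted).** Let $u\in Z(N)$ and ${\rm gap}(u)\ge g>(1-4/n^2)N$. Then $u$ is strictly decreasing, and $gq_k\le u([k])\le Nq_k$ for all $k$.

The proofs are in App. B.1. For the ramp loss $\psi(1)=0$, so the trajectory never leaves $Z(1+2\eta)$. For small $\eta$, this polytope contains no wrongly ordered point with gap at least $1$.

## 4 Theoretical Analysis

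We now state the characterization. Secs. 4.1 and 4.2 give its positive half in quantitative form, and Sec. 4.3 gives its negative half.

**Definition 1 (Doubling).** A symmetric loss is *doubling* if there is $c>0$ such that $\psi(2x)\ge c\,\psi(x)$ for all $x\ge0$.

**Theorem 1 (The losses for which training succeeds).** The following are equivalent for a loss $\ell$.

- (a) For every problem and all sufficiently small $\eta$, the policy $\pi_t$ improves for all sufficiently large $t$.
- (b) For every problem and all sufficiently small $\eta$, the reward $r_t$ is rank-preserving for all sufficiently large $t$.
- (c) The loss is symmetric and not doubling.

Sec. 2.1 shows that (b) implies (a). Theorem 2 below shows that (c) implies (b), and Propositions 1 and 2 show that (a) implies (c).

**Table 1.** Whether training succeeds on every problem. Here $\sigma(z)=1/(1+e^{-z})$.

| Loss | Slope $\psi(z)$ | Symmetric | Doubling | From $\pi_{\rm ref}$ | From every $r_0$ |
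|---|---|---|---|---|---|
| Logistic | $\sigma(-z)$ | No | – | No | No |
| Hinge | $\mathbf 1\{z<1\}$ | No | – | No | No |
| Unhinged | $1$ | Yes | Yes | No | No |
| Arctangent | $1/(1+z^2)$ | Yes | Yes | No | No |
| **Ramp** | $\frac12\mathbf 1\{-1<z<1\}$ | Yes | No | **Yes** | No |
| **Sigmoid** | $\sigma(z)\sigma(-z)$ | Yes | No | **Yes** | **Yes** |

### 4.1 Non-Doubling Losses and Rank Preservation

Write $\psi(x^-)$ for the left limit of $\psi$ at $x$.

**Definition 2 (Cliff).** Fix a problem and $\delta\in(0,n^{-2}]$. A point $x>0$ is a *$\delta$-cliff* if $\psi(x^-)>0$ and
$$\psi\big((1+\delta)x\big)\le\frac{\delta w}{n^3}\,\psi(x^-).$$

**Theorem 2 (One cliff suffices).** Let $\ell$ be symmetric.

1. If $x$ is an $n^{-2}$-cliff and $\|r_0\|_\infty+\eta/w\le x/(2n^2)$, then $r_t$ is rank-preserving for every
$$t\ge\frac{n^3x}{6\eta w\,\psi(x^-)}.$$
2. If $\ell$ is not doubling, every problem has an $n^{-2}$-cliff. If moreover $\psi>0$ everywhere, there are arbitrarily large ones, so part 1 applies to every initialization and every step size.

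**Proof Sketch on Theorem 2.** While two rewards are closer than $x$, the quantity $\langle v,r_t\rangle$ grows by at least $\eta w\psi(x^-)$ per step. By Lemma 1, a confining polytope of size slightly above $x$ grows far more slowly. The trajectory must therefore reach gap $x$ while the polytope still has size about $x$, and Lemma 2 shows that it is then sorted. A distance argument shows that it stays sorted. The complete proof is in App. B.2.

### 4.2 Ramp Loss and Rank Recovery

For the ramp loss we can identify the output, also under stochastic gradient descent (SGD). Each SGD step draws a fresh sample, with winner $A$ and loser $B$, and adds $\eta\,\psi(r_t(A)-r_t(B))(e_A-e_B)$ to $r_t$.

**Theorem 3 (Ramp training returns the ranks).** Let $\ell$ be the ramp loss and $\kappa,\alpha\in(0,1]$. Starting from $r_0=0$, run either

1. gradient descent with $\eta\le\kappa/(2n^2)$, or
2. SGD with $\eta\le\kappa^2w/\big(16n^7\log(2n/\alpha)\big)$.

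Then the iterates stop changing after at most $n^3/(3\eta w)$ steps, at a rank-preserving reward $r$ with $\|r-v\|_\infty\le\kappa$. For SGD this holds with probability at least $1-\alpha$.

As $\eta\to0$, the trained policy therefore tends to
$$\pi(a)\propto\pi_{\rm ref}(a)\,e^{-a/\beta}.$$
This limit does not depend on the noise rates, the sampling distribution, or the sizes of the true reward gaps.

**Corollary 1 (Finite-sample policy improvement).** Draw $m$ independent samples, where
$$m\ge11\,\max_{a<b}\frac{P_{ab}+P_{ba}}{w_{ab}^2}\,\log\frac{n^2}{\alpha}.$$
With probability at least $1-\alpha$, gradient descent on the empirical ramp risk with $\eta=1/(2n^2)$ stops within $4n^5/(3w)$ steps at a policy that improves.

Both proofs are in App. B.3.

### 4.3 Necessity of the Conditions

A doubling loss fails already on clean data sampled from the reference policy.

**Proposition 1 (Doubling losses can harm the policy).** For every doubling symmetric loss, there is a problem with three actions, pairs drawn from $\pi_{\rm ref}\times\pi_{\rm ref}$, and unflipped Bradley–Terry labels, such that
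$$J(\pi_t)<J(\pi_{\rm ref})\qquad\text{for all }\eta>0,\ \beta>0,\ t\ge1.$$

For the arctangent loss, the risk is a constant minus $\sum_{a<b}w_{ab}\arctan(r(a)-r(b))$. Every minimizing sequence is therefore eventually rank-preserving. The failure in Proposition 1 is invisible at the level of minimizers.

**Proposition 2 (Symmetry is necessary).** If $\ell$ is not symmetric, then statement (a) of Theorem 1 fails on a problem in which only one pair ever receives incorrect labels.

Finally, the strict order in Assumption 1 cannot be dropped from Theorem 1.

**Proposition 3 (Ties can defeat the ramp loss).** There is an instance with tied best actions, in which all pairs are sampled and all untied pairs are labeled correctly, with the following property. For every $\eta\le10^{-3}$, ramp training eventually and permanently ranks a suboptimal action above all the best actions.

The proofs are in Apps. B.4–B.6.

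## 5 Concluding Remarks

We characterized the losses for which gradient descent from the reference policy improves the policy under noisy preferences. Symmetry makes every pair push in the correct direction, and a non-doubling slope ensures that heavily sampled pairs cannot hold a wrong ordering in place. The two losses that pass in Table 1 are the two that [3] selected empirically for language model alignment.

**Limitations and Future Work.** The results are theoretical and concern tabular policies. They do not cover parameters shared across actions, and the negative results are worst-case statements. Our time bound is polynomial for the ramp loss but exponential in $n$ for the sigmoid loss, and we do not know whether the latter can be made polynomial. By Proposition 3, allowing ties leads to a smaller class of losses, which remains to be determined.

## A Related Work

### A.1 Losses and Their Minimizers

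In classification, symmetric losses preserve the ordering of risks under uniform label flips [9, 10]. For ranking, minimizers of convex pairwise losses can contradict consistent majorities [11, 12], so the failure of the logistic and hinge losses in Table 1 is expected. Proposition 2 extends this failure to training with every non-symmetric loss in our class, convex or not. Mohri and Zhong [13] bound ranking error by surrogate error for margin-shifted losses. These results concern the objective rather than the trajectory.

### A.2 Training Dynamics

The tail of a convex loss affects the limiting direction of gradient descent [14]. A nonconvex sigmoid surrogate learns halfspaces under instance-dependent noise when the inputs have a well-behaved distribution [15]. In chip-firing, Hopkins et al. [7, Lemma 12] bound the position of each chip in terms of its label. Their bounds are the discrete analogue of the inequalities of $Z(N)$ for singletons and their complements. The distance argument in App. B.2 follows the classical analysis of the relaxation method [16].

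## B Proofs

### B.1 The Polytope

**Proof of Lemma 1.** The coordinates of $G(r)$ sum to zero, so only the inequalities need checking. Fix $S$ and let $s=\frac N2{\rm cut}(S)-u(S)\ge0$ be its slack.

By (2), only pairs with $a\in S$, $b\notin S$ and $a<b$ can increase the sum over $S$. Together they increase it by at most $\eta$. If $s\ge\eta$, we are done.

Suppose $s<\eta$, and take such a pair. The identity ${\rm cut}(S)=\sum_{c\in S}(n-c)-\binom{|S|}2$ gives
$$2\,{\rm cut}(S)-{\rm cut}(S\setminus\{a\})-{\rm cut}(S\cup\{b\})=b-a+1\ge2.$$
Using the inequalities of $Z(N)$ for $S\setminus\{a\}$ and $S\cup\{b\}$, we obtain
$$u(a)-u(b)=2u(S)-u(S\setminus\{a\})-u(S\cup\{b\})\ge N-2s.$$
Hence $r(a)-r(b)\ge N-2\eta-2\|r-u\|_\infty\ge y$, and the pair contributes at most $\eta\psi(y)$. There are ${\rm cut}(S)$ such pairs, so the new sum is at most $\frac12(N+2\eta\psi(y))\,{\rm cut}(S)$. ∎

**Proof of Lemma 2.** For $1\le k<n$, let $S$ index the $k$ largest coordinates of $u$. For $i\le k<j$, the $i$-th and $j$-th largest coordinates differ by at least $(j-i)g$. The average of $j-i$ over these pairs is $n/2$. Since $u([n])=0$,
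$$n\,u(S)=\sum_{a\in S,\ b\notin S}\big(u(a)-u(b)\big)\ge n\,g\,q_k.$$
If $S\ne[k]$, then ${\rm cut}(S)\le k(n-k)-1\le(1-4/n^2)\,k(n-k)$. This gives $u(S)\le(1-4/n^2)Nq_k<gq_k$, a contradiction.

Thus $S=[k]$ for every $k$, and $u$ is strictly decreasing. The upper bound follows from ${\rm cut}([k])=2q_k$. ∎

### B.2 Rank Preservation

The following lemma allows a perturbation, which will be the initialization, the sampling noise, or the effect of additional actions.

**Lemma 3 (Reaching the correct ordering).** Let $\ell$ be symmetric, let $x$ be a $\delta$-cliff, and set
$$T_0=\frac{n^3x}{6\eta w\,\psi(x^-)},\qquad T=\lceil T_0\rceil.$$
Let $(r_t)$ be any sequence in $\mathbb R^n$ and put $D_t=\eta\sum_{s<t}G(r_s)$. Suppose that
$$\|r_t-D_t\|_\infty+\eta\le\delta x/2\qquad\text{for all }t<T.$$
Then there is $\tau<T_0$ such that ${\rm gap}(r_\tau)\ge x$, the vector $r_\tau$ is strictly decreasing, and $\|r_\tau-xv\|_\infty\le\delta n^2x$.

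*Proof.* Put $y=(1+\delta)x$ and $N=(1+3\delta)x<2x$.

**Step 1: Confinement.** Lemma 1 and induction give $D_t\in Z\big((1+2\delta)x+2\eta t\psi(y)\big)$ for $t\le T$. Since $\eta\le x$, we have $T_0\ge1$ and $T\le2T_0$. The cliff condition then gives $2\eta T\psi(y)\le\frac23\delta x$. Hence $D_t\in Z(N)$ for all $t\le T$.

**Step 2: Progress.** If ${\rm gap}(r_t)<x$, then (2) gives
$$\langle v,G(r_t)\rangle=\sum_{a<b}w_{ab}\,\psi\big(r_t(a)-r_t(b)\big)(b-a)\ge w\,\psi(x^-).$$
If this held for all $t<T$, we would have $\langle v,D_T\rangle\ge n^3x/6$. However,
$$\langle v,D_T\rangle=\sum_{k=1}^{n-1}D_T([k])\le N\sum_{k=1}^{n-1}q_k=\frac{N(n^3-n)}{12}<\frac{n^3x}6.$$
So ${\rm gap}(r_\tau)\ge x$ for some $\tau\le T-1<T_0$.

**Step 3: Ordering.** We have ${\rm gap}(D_\tau)\ge(1-\delta)x$, and
$$(1-\delta)x>(1-4\delta)(1+3\delta)x\ge(1-4/n^2)N.$$
By Lemma 2, $D_\tau$ is strictly decreasing. Its gap exceeds $\delta x\ge2\|r_\tau-D_\tau\|_\infty$, so $r_\tau$ is strictly decreasing too.

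Lemma 2 and $q_k\le n^2/8$ also give
$$-\delta xn^2/8\le D_\tau([k])-xq_k\le3\delta xn^2/8\qquad(0\le k\le n).$$
Taking differences in $k$ yields $\|D_\tau-xv\|_\infty\le\delta xn^2/2$. Adding $\|r_\tau-D_\tau\|_\infty\le\delta x/2$ completes the proof. ∎

**Proof of Theorem 2, part 1.** Let $\delta=n^{-2}$ and $y=(1+\delta)x$. Since $r_t-D_t=r_0$, Lemma 3 provides a time $\tau<T_0$. Let $d_t$ be the Euclidean distance from $r_t$ to
$$C=\{u:\ u(a)-u(a+1)\ge y\text{ for all }a<n\}.$$
If $d_t\le x/2$, then $r_t(a)-r_t(a+1)\ge y-x/\sqrt2>0$ for all $a<n$. It therefore suffices to prove $d_t\le x/2$ for all $t\ge\tau$.

Whenever $r_t$ is decreasing with gap at least $x$, we have $r_t+\delta xv\in C$, so
$$d_t\le\delta x\|v\|_2\le x/\sqrt{12n}\le x/4.\tag{3}$$
This covers $t=\tau$. Now assume $d_t\le x/2$ and let $g={\rm gap}(r_t)$. By (2), $\|G(r_t)\|_2\le\sqrt2\,\psi(g)$.

If $g\ge x$, then (3) and $\eta\le x/8$ give $d_{t+1}\le x/4+\sqrt2\,\eta\le x/2$.

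If $g<x$, let $u$ be the point of $C$ nearest to $r_t$, and write $z_{ab}=r_t(a)-r_t(b)$. Then
$$\langle G(r_t),u-r_t\rangle=\sum_{a<b}w_{ab}\,\psi(z_{ab})\big(u(a)-u(b)-z_{ab}\big).$$
Terms with $z_{ab}\le y$ are nonnegative, and a term with $z_{ab}=g$ is at least $w\psi(g)\delta x$. The terms with $z_{ab}>y$ sum to at least
$$-\sqrt2\,d_t\,\psi(y)\ge-\delta wx\,\psi(g)/8,$$
by the cliff condition and $\psi(x^-)\le\psi(g)$. Since $\eta\le\delta wx/2$, the whole sum is at least $\eta\psi(g)$. Therefore
$$d_{t+1}^2\le\|r_t+\eta G(r_t)-u\|_2^2\le d_t^2-2\eta^2\psi(g)+2\eta^2\psi(g)^2\le d_t^2.\qquad∎$$

**Proof of Theorem 2, part 2.** Let $\delta=n^{-2}$. If $\psi$ vanishes somewhere, put $\rho=\sup\{z:\psi(z)>0\}\in(0,\infty)$. Every $x\in(\rho/(1+\delta),\rho)$ is a $\delta$-cliff.

Otherwise $\psi>0$ everywhere. Suppose that no $x\ge x_0$ is a $\delta$-cliff, and put $\epsilon=\delta w/n^3$. Then $\psi((1+\delta)x)\ge\epsilon\,\psi(x)$ for $x\ge x_0$. Since $(1+\delta)^{n^2}\ge2$, iteration gives $\psi(2x)\ge\epsilon^{n^2}\psi(x)$ for $x\ge x_0$. For $0\le x\le x_0$, we have $\psi(2x)\ge\psi(2x_0)\psi(x)$. Hence $\ell$ is doubling, a contradiction. ∎

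### B.3 The Ramp Loss

**Proof of Theorem 3.** Take $\delta=\kappa/n^2$. The point $x=1$ is a $\delta$-cliff with $\psi(1^-)=1/2$, so $T_0=n^3/(3\eta w)$. Once the gap is at least $1$, every update vanishes. It remains to check the hypothesis of Lemma 3.

For gradient descent, $r_t=D_t$ and $\eta\le\delta/2$.

For SGD, each coordinate of $r_t-D_t$ is a martingale with increments bounded by $\eta$, and $T\le n^3/(2\eta w)$. The maximal Azuma–Hoeffding inequality and a union bound give
$$\Pr\Big[\max_{t\le T}\|r_t-D_t\|_\infty>\frac\delta4\Big]\le2n\exp\Big(-\frac{\delta^2}{32T\eta^2}\Big)\le2n\exp\Big(-\frac{\delta^2w}{16n^3\eta}\Big)\le\alpha.$$
Since also $\eta\le\delta/4$, the hypothesis holds with probability at least $1-\alpha$. ∎

**Proof of Corollary 1.** The empirical margin $\hat w_{ab}$ is an average of $m$ independent variables in $[-1,1]$, with mean $w_{ab}$ and variance at most $p:=P_{ab}+P_{ba}$. Bernstein's inequality and $w_{ab}\le p$ give
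$$\Pr[\hat w_{ab}\le w_{ab}/2]\le\exp\Big(-\frac{m\,w_{ab}^2}{8p+8w_{ab}/3}\Big)\le\frac{\alpha}{n^2}.$$
So, with probability at least $1-\alpha$, the empirical distribution satisfies Assumption 2 with margin at least $w/2$. Apply Theorem 3 to it with $\kappa=1$. ∎

### B.4 Doubling Losses

**Proof of Proposition 1.** Let $c\in(0,1]$ be as in Definition 1. Put $\theta=c^2/120$ and
$$\pi_{\rm ref}=\Big(\theta,\ \tfrac45(1-\theta),\ \tfrac15(1-\theta)\Big),\qquad r_{\rm true}=(2/\theta,\ 1,\ 0).$$
Bradley–Terry labels give $w_{ab}=2\pi_{\rm ref}(a)\pi_{\rm ref}(b)\tanh\big((r_{\rm true}(a)-r_{\rm true}(b))/2\big)$. Thus $w_{12}+w_{13}\le2\theta(1-\theta)$ and $w_{23}=\frac8{25}(1-\theta)^2\tanh\frac12\ge(1-\theta)^2/7$. It follows that
$$w_{12}+w_{13}\le\frac{c^2}8\,w_{23}.\tag{4}$$

**Step 1: The best action is left behind.** Let $X$, $Y$, $F$ be the cumulative updates $\eta\sum_{s<t}w_{ab}\psi(r_s(a)-r_s(b))$ of the pairs $(1,2)$, $(1,3)$, $(2,3)$, respectively. Then
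$$r_t=(X+Y,\ F-X,\ -F-Y).$$
We claim that $X+Y\le F/8$ at all times. This is true at $t=0$. If it holds at time $t$, then
$$r_t(2)-r_t(1)\ge\tfrac34F,\qquad r_t(1)-r_t(3)\ge F,\qquad0\le r_t(2)-r_t(3)\le3F.$$
So $X+Y$ increases by at most $\eta(w_{12}+w_{13})\psi(3F/4)$, while $F$ increases by at least $\eta w_{23}\psi(3F)\ge\eta w_{23}c^2\psi(3F/4)$. By (4), the claim persists. Also $F>0$ for $t\ge1$.

**Step 2: The policy is worse.** Write $J_0=J(\pi_{\rm ref})\ge2$. The difference $J(\pi_t)-J_0$ has the sign of $\sum_a\pi_{\rm ref}(a)(r_{\rm true}(a)-J_0)e^{r_t(a)/\beta}$. The three coefficients sum to zero, so this is a positive multiple of
$$e^{r_t(1)/\beta}-\lambda e^{r_t(2)/\beta}-(1-\lambda)e^{r_t(3)/\beta},\qquad\lambda=\frac{4(J_0-1)}{5J_0-4}\in\Big[\frac23,1\Big).$$
For $t\ge1$,
$$\lambda r_t(2)+(1-\lambda)r_t(3)\ge\frac{2r_t(2)+r_t(3)}3=\frac{F-2X-Y}3\ge\frac F4>r_t(1).$$
Convexity of the exponential now gives $J(\pi_t)<J_0$. ∎

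### B.5 Non-Symmetric Losses

**Proof of Proposition 2.** Since $\ell(z)+\ell(-z)$ is not constant, $\psi(z)\ne\psi(-z)$ on a set of positive measure. The function $\psi$ has at most countably many discontinuities. Hence there is $z_*\ne0$ with $\psi(z_*)<\psi(-z_*)$ such that $\psi$ is continuous at $\pm z_*$.

We can therefore choose $\varepsilon\in(0,1/2)$, $\gamma\in(0,1]$, $\zeta>0$, and a compact interval $I\not\ni0$ of length $|I|>0$, such that
$$f(z):=(1-\varepsilon)\psi(z)-\varepsilon\psi(-z)\le-\gamma\ \text{ on }I,\qquad\psi\ge\gamma\ \text{ on }[-\zeta,\zeta].$$
Let $H=\max_{z\in I}|z|$, and choose $n\ge3$ so large that
$$\frac{\zeta(n-1)(n-2)}2>n(H+1),\qquad e^{H+1}\Big(1+\frac1{1-e^{-\zeta}}\Big)<n-\frac14.\tag{5}$$
Put $\mu=\gamma/n$ and $\Phi_t=\sum_{a\ge2}(n-a)\,r_t(a)$.

One pair will have its labels flipped at rate $\varepsilon$. All other labels are correct. We specify the probabilities of the pairs as *weights*, up to a common factor, which only rescales $\eta$. A pair $a<b$ of weight $p$ adds $\eta p\,\psi(r_t(a)-r_t(b))(e_a-e_b)$ to the reward, with $f$ in place of $\psi$ for the noisy pair. Note that $|f|\le1$. We take $\eta\le1$ so small that no reward difference changes by more than $\min(|I|,\zeta)$ in one step.

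Assume statement (a), and let $\pi_{\rm ref}$ be uniform. The trajectory depends neither on $\beta$ nor on the values of $r_{\rm true}$. Apply (a) to the true rewards $e_1+\theta v$ and $-e_n+\theta v$ with a small $\theta>0$. For any fixed finite set of values of $\beta$, all small $\eta$, and all large $t$, we obtain
$$\pi_t(1)>\frac1{2n},\qquad\frac1{\pi_t(n)}=\sum_ae^{(r_t(a)-r_t(n))/\beta}>n-\frac14.\tag{6}$$
We contradict (6) in each of two cases.

**Case 1: $I\subset(0,\infty)$.** The noisy pair is $(1,n)$, with weight $1$. Pairs within $\{2,\dots,n\}$ have weight $\mu$. The remaining pairs have weight $\nu=\mu\gamma/(2n^2)$.

When $r_t(1)-r_t(n)\in I$, its increment is at most $\eta(-2\gamma+n\mu+n\nu)\le0$. This difference starts at $0$ and cannot jump over $I$, so it never exceeds $H$.

We use (6) with three values of $\beta$. For all large $t$:

- With $\beta=1/\log(2n)$, the first inequality gives $r_t(a)<r_t(1)+1\le r_t(n)+H+1$ for all $a$.
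- With $\beta=1$, the second inequality shows that two of the actions $2,\dots,n$ have rewards within $\zeta$. Otherwise the sum in (6) would be at most $e^{H+1}\big(1+\sum_{j\ge0}e^{-j\zeta}\big)$, contrary to (5).
- With $\beta$ such that $e^{(H+1)/\beta}=1+1/(4n)$, every term of that sum is at most $1+1/(4n)$, so every term exceeds $1/2$. The differences $r_t(a)-r_t(n)$ are thus bounded. Since the rewards sum to zero, $r_t$ is bounded.

No pair within $\{2,\dots,n\}$ decreases $\Phi_t$, and the close pair increases it by at least $\eta\mu\gamma$. The pair $(1,n)$ leaves it unchanged. The remaining pairs decrease it by at most $\eta\nu n^2=\eta\mu\gamma/2$ in total. Hence $\Phi_t\to\infty$, contradicting boundedness.

**Case 2: $I\subset(-\infty,0)$.** Choose $\nu\in(0,\mu\gamma/(4n)]$ so small that
$$\Big(\frac1{2\nu}-1\Big)\frac{\mu\gamma}2>n^2(H+1).\tag{7}$$
The noisy pair is $(1,2)$, with weight $\nu$. For $b\ge3$, the pair $(1,b)$ has weight $\gamma\nu/n$ and the pair $(2,b)$ has weight $1$. Pairs within $\{3,\dots,n\}$ have weight $\mu$. The pairs containing action $1$ thus have total weight at most $2\nu$.

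First, $r_t(2)\ge r_t(b)$ for all $b\ge3$ and all $t$. Indeed, when this difference lies in $[0,\zeta]$, its increment is at least $\eta(2\gamma-n\mu-\nu)\ge0$, and it cannot jump over that interval.

Second, $d_t:=r_t(1)-r_t(2)$ is at most $-H$ at some time. Suppose not, and let $T=\lfloor1/(2\nu\eta)\rfloor$. For $t\le T$ we have $|r_t(1)|\le1$, so all rewards are at most $H+1$. The nonnegative numbers $H+1-r_t(a)$ sum to $n(H+1)$. By (5), two of the actions $2,\dots,n$ must then have rewards within $\zeta$. Hence
$$\Phi_{t+1}-\Phi_t\ge\eta(\mu\gamma-2\nu n)\ge\eta\mu\gamma/2.$$
Summing over $t<T$ and using (7) gives $\Phi_T>n^2(H+1)$. This is impossible when all rewards are at most $H+1$.

Third, when $d_t\in I$, its increment is at most $\eta(-2\gamma\nu+\gamma\nu)<0$, and it cannot jump over $I$. So once $d_t\le-H=\min I$, we have $d_t\le\max I<0$ forever.

Thus $\pi_t(1)\le e^{(\max I)/\beta}$ for all large $t$. For small $\beta$ this contradicts (6). ∎

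### B.6 Tied Rewards

**Proof of Proposition 3.** Take $50$ tied best actions, followed by a chain $c_1\succ c_2\succ c_3\succ c_4$. Each pair within the chain has probability $1/12$. Each pair of a best action and a chain action has probability $10^{-5}/50$. These labels are all correct. The remaining probability goes to the tied pairs, whose labels are fair coins and contribute no gradient.

By symmetry, the best actions share a reward $u_t$, and $u_t\ge0$ because it never decreases. The reward of $c_j$ decreases only when it is within $1$ of the reward of a better action, and then by less than $1$. By induction, $r_t(c_j)\ge-2j$. Since the rewards sum to zero, $u_t\le(2+4+6+8)/50=0.4$ for all $t$.

Apply Lemma 3 to the four chain coordinates, with $n=4$, $w=1/12$, $x=1$ and $\delta=1/160$. Here $\eta T_0=256$. Before time $T$, the best actions perturb each chain coordinate by at most $128\cdot10^{-5}$, and $128\cdot10^{-5}+\eta\le\delta/2$.

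The lemma gives a time at which $r_t(c_1)\ge1.5-0.1=1.4$. From then on, $c_1$ is at least $1$ above every better action, so its reward never decreases again. ∎
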